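# Rate-Limited Feedback from Receivers That May Lie: An Exact Reduction to Trusted Feedback for Discrete Memoryless Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete memoryless broadcast channel (DMBC) with rate-limited feedback when any of the receivers may send false feedback and every honest receiver must still decode. We assume that each receiver's channel has positive capacity and that the transmitter has private randomness. The liars may know all messages and agree on a strategy, but each sees only its own channel outputs. For any number of receivers and all feedback rates, we show that the capacity region is an intersection of the ordinary feedback capacity regions of finitely many reduced channels. These are obtained by deleting receivers and merging output letters according to an explicit rule. For two receivers, one reduced channel suffices.

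It follows that on almost every two-receiver DMBC lying costs nothing, whatever the feedback rates. On exceptional channels it can cost the entire feedback gain, and it does so in Dueck's original example. The region can be discontinuous in the channel law, and it can jump when one feedback rate goes from zero to positive.

**Index Terms.** Broadcast channel, Byzantine receivers, channel capacity, rate-limited feedback.

## I. Introduction

Feedback can enlarge the capacity region of a DMBC. Dueck [1] gave the first example, after El Gamal [2] had shown that there is no gain on physically degraded channels. General schemes appear in [3] and [4]. Wu and Wigger [5] proved that, on a large class of channels, feedback of any positive rate gives a gain if the receivers code over their feedback links.

In the basic scheme of [5], the weaker receiver quantizes its outputs, the transmitter forwards the index, and the stronger receiver uses the index to decode. If the weaker receiver sends arbitrary indices, it still decodes its own message, because it knows what it has sent. The stronger receiver, however, is left with a code whose rate is too high. This suggests a question: *how much of the feedback gain remains if each receiver must decode no matter what the others feed back?*

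False feedback has been studied by Czap, Prabhakaran, Fragouli, and Diggavi [6], for secret messages sent over two independent erasure channels with public per-packet acknowledgments. In their setting a dishonest receiver does not reduce the achievable rates. A second line of work [7]–[9] determines what a decoder can learn from untrusted users who observe i.i.d. sources and report them without rate constraints. Other Byzantine models are discussed in [10]. We know of no capacity result with false feedback for general DMBCs, or for feedback that is coded to meet a rate limit.

In this paper, we express the capacity region with untrusted feedback exactly in terms of ordinary feedback capacity regions. Throughout, all single-user capacities are positive, the transmitter has private randomness, and each liar observes only its own outputs. Our results are as follows.

- For every such DMBC, any number of receivers, and all feedback rates, the region is an intersection of the feedback capacity regions of explicit *reduced channels* (Theorem 1).
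- With two receivers, nothing is lost at any feedback rates on:
  1. almost every DMBC;
  2. the binary symmetric, binary erasure, and BSC/BEC broadcast channels considered in [5], with arbitrarily correlated noises;
  3. every DMBC whose outputs are conditionally independent given the input.
- For strictly essentially less-noisy DMBCs with feedback from the weaker receiver, a single-letter condition is necessary and sufficient for untrusted feedback to help.
- The gain disappears on Dueck's channel with uniform noise, but any bias in the noise restores all of it.
- There is a channel on which untrusted feedback from Receiver 1 alone is useless, while an additional link of any positive rate from Receiver 2 raises the sum-capacity from 2 to 3 bits.

Theorem 1 is a reduction and not a single-letter formula. By the second item, such a formula would also determine the ordinary feedback capacity region of almost every two-receiver DMBC.

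Sections II and III describe the model and previous results, and Section IV defines the reduced channels. Section V motivates our approach. Sections VI and VII contain the main results and Section VIII the examples. Section IX describes the coding scheme, and Section X discusses related setups. The longer proofs are in the appendices.

### A. Notation

Logarithms are to base 2, and $H_b$ is the binary entropy function. We write $Y_i^t=(Y_{i,1},\dots,Y_{i,t})$ and $Y_{\mathcal A}=(Y_i)_{i\in\mathcal A}$.

We use Hoeffding's inequality in the following form. The average of $v$ independent variables, each confined to an interval of length $b$, falls below its mean by more than $x$ with probability at most $e^{-2vx^2/b^2}$.

## II. Channel Model

The DMBC has receivers $\mathcal K=\{1,\dots,K\}$, finite alphabets $\mathcal X,\mathcal Y_1,\dots,\mathcal Y_K$, and law $W(y_1,\dots,y_K|x)$. Output letters that cannot occur are deleted. We denote the marginal channels by $W_i$ and their capacities by $C_i$, and we assume that $C_i>0$ for all $i$.

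As in [5], Receiver $i$ sends a symbol $F_{i,t}\in\mathcal F_{i,t}$ to the transmitter after channel use $t$, over its own noiseless link. The feedback alphabets are fixed in advance, and for blocklength $N$ they satisfy
$$\prod_{t=1}^N|\mathcal F_{i,t}|\le 2^{NR_{\mathrm{Fb},i}}.\tag{1}$$
Let $\mathcal P:=\{i:R_{\mathrm{Fb},i}>0\}$.

The messages $M_i\in\mathcal M_i$ are independent and uniform. The transmitter has independent private randomness $\Theta$. A code prescribes
$$X_t=f_t(M_{\mathcal K},\Theta,F_{\mathcal K}^{t-1}),\qquad F_{i,t}=\psi_{i,t}(Y_i^t),\qquad \hat M_i=\Phi_i(Y_i^N).$$

An *attack* consists of a set $\mathcal L\subseteq\mathcal K$ of liars and, for each $j\in\mathcal L$, replacement feedback functions
$$F_{j,t}=\psi'_{j,t}(Y_j^t,M_{\mathcal K},\Omega)\in\mathcal F_{j,t}.$$
Here $\Omega$ is independent randomness shared by the liars. The attack may depend on the code. It is unknown to the transmitter and to the remaining receivers, which we call honest. The *robust error probability* of a code is
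$$\sup_{\text{attacks}}\ \Pr[\hat M_i\ne M_i\text{ for some }i\notin\mathcal L].$$

A nonnegative rate tuple is robustly achievable if there are codes, one for each $N$, such that $\liminf\frac1N\log|\mathcal M_i|\ge R_i$ for all $i$ and the robust error probability tends to zero. The closure of the set of these tuples is $\mathcal C_{\mathrm{Rob}}(W)$.

Allowing only $\mathcal L=\emptyset$ gives the ordinary feedback capacity region $\mathcal C_{\mathrm{Fb}}(W)$. Local randomness does not enlarge this region, since it can be fixed to its best value. Ignoring the feedback gives $\mathcal C_{\mathrm{NoFB}}(W)$. Thus
$$\mathcal C_{\mathrm{NoFB}}(W)\subseteq\mathcal C_{\mathrm{Rob}}(W)\subseteq\mathcal C_{\mathrm{Fb}}(W).$$
When we compare different channels, each receiver keeps its feedback rate.

## III. Previous Results

### A. DMBC with trusted feedback

Let $K=2$. The enhanced region $\mathcal C^{(1)}_{\mathrm{Enh}}(W)$ consists of the nonnegative pairs that satisfy
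$$R_1\le I(U;Y_1),\qquad R_2\le I(X;Y_1,Y_2|U)$$
for some $P_{UX}$. It contains $\mathcal C_{\mathrm{Fb}}(W)$ [2], [11].

Output $Y_2$ is *strictly essentially less noisy* than $Y_1$ if $I(U;Y_2)>I(U;Y_1)$ whenever $I(U;Y_1)>0$ and $P_X$ belongs to a fixed sufficient class of input pmfs [5, Definitions 1–3]. Sufficiency of a class is defined through the quantities $I(U;Y_i)$ and $I(X;Y_i|U)$ alone, and the class of all pmfs is sufficient.

Wu and Wigger [5, Corollary 4] proved the following for such channels. If $R_{\mathrm{Fb},1}>0$ and $\mathcal C_{\mathrm{NoFB}}\ne\mathcal C^{(1)}_{\mathrm{Enh}}$, then $\mathcal C_{\mathrm{NoFB}}\ne\mathcal C_{\mathrm{Fb}}$.

### B. Untrusted reports of i.i.d. sources

A decoder with side information can verify a user's minimal sufficient statistic for that side information [7]. With two users, it can add what it has verified to its side information and repeat [8]. Anilkumar, Sangwan, Narayanan, and Prabhakaran [9] proved that this iteration is optimal for two users and one liar. They also characterized the recoverable functions for any number of users.

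Essentially the same iteration is used in mechanism design by Abreu and Matsushima [12]. Definition 1 below applies it to a channel with uniform input. Our proofs do not rely on the theorems in these papers.

## IV. Definitions

**Definition 1 (Reduced outputs).** Fix $\mathcal A\subseteq\mathcal P$. Let $X$ be uniform on $\mathcal X$, and let $Y_{\mathcal K}$ be the corresponding outputs. For $i\in\mathcal A$, let $S_i^{(0)}$ be constant, and for $k\ge1$ define
$$T_i^{(k)}:=\big(X,\,S^{(k-1)}_{\mathcal A\setminus\{i\}}\big),\qquad S_i^{(k)}:=P_{T_i^{(k)}|Y_i}(\,\cdot\,|Y_i).\tag{2}$$
The *reduced output* of Receiver $i\in\mathcal A$ is $S_i:=S_i^{(d)}$, where $d:=\sum_{j\in\mathcal K}|\mathcal Y_j|$. For $i\notin\mathcal P$, we set $S_i:=Y_i$.

Each $S_i^{(k)}$ is a function of $Y_i$ whose values are pmfs. By induction, $S_i^{(k)}$ determines $S_i^{(k-1)}$, so the induced partitions of $\mathcal Y_i$ become finer as $k$ grows. Once a step changes none of the partitions, no later step changes them. At most $d-1$ steps can make a change, so $S_i^{(d-1)}$ and $S_i^{(d)}$ determine each other. By (2), we therefore have the Markov chains
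$$Y_i\;-\;S_i\;-\;(X,S_{\mathcal A\setminus\{i\}}),\qquad i\in\mathcal A.\tag{3}$$
In particular, $S_i$ is a sufficient statistic of $Y_i$ for the input.

**Definition 2 (Reduced channel).** Let $\mathcal A^+:=\mathcal A\cup(\mathcal K\setminus\mathcal P)$. The reduced channel $W^{\mathcal A}$ has receivers $\mathcal A^+$. It consists of $W$ followed by the maps $Y_i\mapsto S_i$ of Definition 1.

**Definition 3 (Separating channel).** A DMBC is *separating* if, for each $i$, no two letters $y\ne y'$ in $\mathcal Y_i$ have proportional likelihood vectors $W_i(y|\cdot)$ and $W_i(y'|\cdot)$.

Binary symmetric and binary erasure marginals of positive capacity satisfy this condition. For fixed alphabets of size at least two, each instance of proportionality imposes a nontrivial polynomial equation on $W$. Hence Lebesgue-almost every DMBC is separating.

## V. Motivation: A Simple Attack

### A. A lie that cannot be attributed

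Dueck's channel has three input bits $X=(X_0,X_1,X_2)$ and outputs
$$Y_1=(X_0,X_1\oplus Z),\qquad Y_2=(X_0,X_2\oplus Z),\qquad Z\sim\mathrm{Bern}(p).\tag{4}$$
With trusted feedback, the transmitter learns $Z$ and describes it to both receivers through $X_0$.

Let $p=1/2$, and suppose one receiver replaces its second output by a fresh uniform bit. The transmitter sees that the two reports disagree. But their joint law is the same whichever receiver lies, so it must serve both. In effect, it faces a channel with two independent noises, on which $X_1$ and $X_2$ are useless. Our converse extends this attack to all channels.

### B. Lies that can be attributed

If $p<1/2$, the second output says something about $X_i$. A receiver that does not know $X_i$ and alters this output predicts $X_i$ less well, and the transmitter can measure this. To turn this observation into a general scheme, we have to address three difficulties.

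- A receiver may decode the input, and with relayed feedback it may also learn the other receivers' outputs. We therefore run many copies of a code and secretly replace a few of them by random *probes*.
- Compressed feedback cannot be checked letter by letter. We therefore disclose a probe only after its feedback has been sent, and then ask for the outputs that produced it.
- Several liars can talk to each other through a transmitter that relays feedback. We therefore audit after every symbol of the code. Each audit limits the information that can leak before the next one.

## VI. Capacity Region with Untrusted Feedback

**Theorem 1.** In the model of Section II, for all $K$ and all feedback rates,
$$\mathcal C_{\mathrm{Rob}}(W)=\bigcap_{\mathcal A\subseteq\mathcal P}\Big\{R_{\mathcal K}\in\mathbb R_+^K:\ R_{\mathcal A^+}\in\mathcal C_{\mathrm{Fb}}(W^{\mathcal A})\Big\}.\tag{5}$$
A set $\mathcal A$ with $\mathcal A^+=\emptyset$ imposes no constraint.

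*Proof:* See Appendix A for the converse and Section IX for achievability. ∎

**Corollary 1.** For $K=2$,
$$\mathcal C_{\mathrm{Rob}}(W)=\mathcal C_{\mathrm{Fb}}(W^{\mathcal P}).$$

*Proof:* If $\mathcal A\ne\mathcal P$, then $\mathcal A^+$ contains at most one receiver $i$. The statistic $S_i$ is sufficient, and feedback does not increase single-user capacity. The constraint is therefore $R_i\le C_i$, which every pair in $\mathcal C_{\mathrm{Fb}}(W^{\mathcal P})$ satisfies. ∎

**Remark 1.** The reduced channels depend on the feedback rates only through $\mathcal P$. If $\mathcal P=\{1\}$, the iteration (2) stops after one step. If $\mathcal P=\{1,2\}$, each receiver can serve as a witness against the other, and the iteration may continue.

## VII. Usefulness of Untrusted Feedback

On almost every channel, the worst that liars can do is to withhold their feedback.

**Corollary 2.** Suppose that $W$ is separating, or that its outputs are conditionally independent given the input. Then (5) holds with each $W^{\mathcal A}$ replaced by the marginal channel from $X$ to $Y_{\mathcal A^+}$. If in addition $K=2$, or $R_{\mathrm{Fb},i}\ge\log|\mathcal Y_i|$ for all $i$, then
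$$\mathcal C_{\mathrm{Rob}}(W)=\mathcal C_{\mathrm{Fb}}(W).$$

*Proof:* If $W$ is separating, then $S_i^{(1)}$ already determines $Y_i$. If the outputs are conditionally independent, let each receiver of $W^{\mathcal A}$ pass its output through $P_{Y_i|S_i}$. By (3), this reproduces the marginal channel. In both cases, the two channels can simulate each other by local operations, which proves the first claim.

For $K=2$, apply Corollary 1. If $R_{\mathrm{Fb},i}\ge\log|\mathcal Y_i|$ for all $i$, the receivers in $\mathcal A=\mathcal A^+$ can feed back their outputs. The transmitter can then simulate the outputs and feedback of all other receivers. So every tuple in $\mathcal C_{\mathrm{Fb}}(W)$ satisfies every constraint in (5). ∎

In particular, on the discrete example channels of [5], all rate regions of [5] can be achieved without trusting either receiver. The usefulness criterion of [5] takes the following form.

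**Corollary 3.** Let $K=2$ and $R_{\mathrm{Fb},1}>0$, and let $Y_2$ be strictly essentially less noisy than $Y_1$. Let $S_1$ be the reduced output for $\mathcal A=\mathcal P$. Then $\mathcal C_{\mathrm{Rob}}(W)\ne\mathcal C_{\mathrm{NoFB}}(W)$ if and only if, for some $P_{UX}$,
$$\big(I(U;Y_1),\ I(X;S_1,Y_2|U)\big)\notin\mathcal C_{\mathrm{NoFB}}(W).\tag{6}$$

*Proof:* Replacing $Y_i$ by the sufficient statistic $S_i$ changes neither $I(U;Y_i)$ nor $I(X;Y_i|U)$. So $W^{\mathcal P}$ is again strictly essentially less noisy. It also has the same no-feedback region as $W$, because that region depends only on the marginals.

We have $I(X;S_1,S_2|U)=I(X;S_1,Y_2|U)$, by (3) if $2\in\mathcal P$ and by definition otherwise. Hence (6) holds for some $P_{UX}$ exactly when $\mathcal C^{(1)}_{\mathrm{Enh}}(W^{\mathcal P})\ne\mathcal C_{\mathrm{NoFB}}(W^{\mathcal P})$. Now apply Corollary 1 and the two results in Section III-A to $W^{\mathcal P}$. ∎

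## VIII. Examples

We identify two statistics when they determine each other.

**Example 1 (Dueck's channel).** Consider (4) with $0<p\le1/2$ and $R_{\mathrm{Fb},1}\ge1$, and let $h=H_b(p)$. The region $\mathcal C_{\mathrm{Fb}}$ is given by
$$R_1\le2-h,\qquad R_2\le2-h,\qquad R_1+R_2\le3-h.\tag{7}$$
These are the cut-set bounds. They are achieved by sending data uncoded through $X_1$ and $X_2$, describing the past noise through $X_0$ at rate $h$, and giving the remaining rate $1-h$ to either receiver.

For $p<1/2$ the channel is separating, so $\mathcal C_{\mathrm{Rob}}$ is also given by (7).

For $p=1/2$, we get $S_i^{(1)}=X_0$ for $i\in\mathcal P$. This is a function of $X$, so the iteration stops. Then $I(X;S_1,S_2)\le1$, whether or not $2\in\mathcal P$. Hence $\mathcal C_{\mathrm{Rob}}$ is the no-feedback region $R_1+R_2\le1$.

The robust sum-capacity thus exceeds 2 for every $p<1/2$ and equals 1 at $p=1/2$.

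**Example 2 (A witness of arbitrarily small rate).** Let the input consist of five bits $X=(X_0,X_1,X_2,A_0,A_1)$. With $Z\sim\mathrm{Bern}(1/2)$ and $V:=X_2\oplus Z$, let
$$Y_1=(X_0,X_1\oplus Z),\qquad Y_2=(X_0,V,A_V).$$
Here $C_1=1$ and $C_2=2$. Assume $R_{\mathrm{Fb},1}\ge1$. Dueck's scheme, with one more bit sent through $A_0=A_1$, shows that $\mathcal C_{\mathrm{Fb}}=[0,1]\times[0,2]$ for every $R_{\mathrm{Fb},2}$.

- If $R_{\mathrm{Fb},2}=0$, then $S_1=X_0$, which is a function of $Y_2$. So $\mathcal C_{\mathrm{Rob}}$ is given by $R_1\le1$ and $R_1+R_2\le2$. This region is achievable without feedback.
- If $R_{\mathrm{Fb},2}>0$, then $S_2^{(1)}=Y_2$. Indeed, the posterior of $X$ fixes exactly one of $A_0,A_1$, and so reveals $V$. Next, $Y_1$ is a function of $(X,Y_2)$, so different values of $Y_1$ give posteriors of $T_1^{(2)}$ with disjoint supports. Hence $S_1^{(2)}=Y_1$, and $\mathcal C_{\mathrm{Rob}}=[0,1]\times[0,2]$.

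The second link has no value when feedback is trusted. When feedback is untrusted, it adds one bit of sum-capacity at every positive rate.

**Example 3 (A strictly less-noisy channel).** Let $X=(X',X'')$ consist of two bits, and let
$$Y_1=(X'\oplus Z',\,Z),\qquad Y_2=(X',\,X''\oplus Z),$$
where $Z\sim\mathrm{Bern}(1/2)$ and $Z'\sim\mathrm{Bern}(p)$ are independent and $0<p<1/2$.

We have $I(U;Y_1)=I(U;X'\oplus Z')$ and $I(U;Y_2)=I(U;X')$, so $Y_2$ is strictly essentially less noisy than $Y_1$. The enhanced region contains $(0,2)$, whereas $C_2=1$. By [5], trusted feedback from Receiver 1 helps at any positive rate.

However, $S_1=X'\oplus Z'$, and $S_2$ equals $X'$ or $Y_2$ according to whether $2\in\mathcal P$. The reduced channel is physically degraded. By Corollary 1 and [2], untrusted feedback gives no gain, however large its rates.

## IX. Coding Scheme

Fix a tuple $R_{\mathcal K}$ in the right side of (5), a number $\varepsilon\in(0,1/6)$, and an integer $B\ge1$. The scheme changes its code whenever it expels a receiver. Since feedback alphabets must be fixed in advance, we need codes that share them.

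**Lemma 1.** There are $n\ge1/\varepsilon$ and feedback alphabets satisfying (1) with $N=n$ such that the following holds. For every $\mathcal A\subseteq\mathcal P$, there is a deterministic length-$n$ code for $W^{\mathcal A}$ with these alphabets, with message sets of sizes $q_i^{\mathcal A}\ge2^{n(R_i-\varepsilon)}$, and with error probability at most $\varepsilon/2$ under honest feedback.

*Proof:* See Appendix B. ∎

We call these the *inner codes*. Since all $C_i>0$, there is also an integer $\kappa$ such that $k$ bits can be sent to all receivers in $\kappa k$ channel uses without feedback, with maximal error probability vanishing as $k\to\infty$. We call such a transmission an *announcement*. Choose $\rho>0$ so small that
$$2n\rho\le\varepsilon,\qquad (n+1)\kappa H_b(2\rho)<\varepsilon n,\qquad 2\rho n\log|\mathcal Y_i|<\varepsilon R_{\mathrm{Fb},i}\quad(i\in\mathcal P).\tag{8}$$

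Transmission takes $B+K$ blocks, each of $nL+\lfloor\varepsilon nL\rfloor$ channel uses, where $L\to\infty$. Message $M_i$ consists of $B$ submessages. Each is uniform on a set of size $\lceil2^{nL\bar R_i}\rceil$, where
$$\bar R_i:=(1-6\varepsilon)(R_i-\varepsilon)-2\varepsilon.$$

The terminals keep track of the set $\mathcal A\subseteq\mathcal P$ of receivers not yet expelled and of the index $b$ of the next submessage. Initially $\mathcal A=\mathcal P$ and $b=1$. Feedback from outside $\mathcal A$ is ignored, and unused channel uses carry a fixed letter.

*1) Codebook generation:* For each $\mathcal A$, each $i\in\mathcal A^+$, and each submessage value, independently draw an *outer codeword* uniformly from $\{1,\dots,q_i^{\mathcal A}\}^L$. All codebooks are public.

*2) Encoding:* A block consists of $L$ interleaved *threads* of length $n$. Round $t\in\{1,\dots,n\}$ begins with $L$ channel uses that carry the $t$-th input of each thread.

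At the start of the block, the transmitter secretly draws i.i.d. labels $\Lambda_\ell\in\{0,\dots,n\}$ with $\Pr[\Lambda_\ell=t]=\rho$ for $t\ge1$. Let $\mathcal I_t:=\{\ell:\Lambda_\ell=t\}$.

- If $\Lambda_\ell=0$, thread $\ell$ is a *data thread*. It runs the inner code for $W^{\mathcal A}$. Its messages are the $\ell$-th symbols of the outer codewords of the $b$-th submessages.
- Otherwise thread $\ell$ is a *probe*. Its inputs are fresh i.i.d. uniform letters and do not depend on any feedback.

*3) Generation of feedback messages:* After these $L$ channel uses, each Receiver $i\in\mathcal A$ sends one symbol per thread. The *prescribed symbol* is the inner code's time-$t$ feedback function applied to the receiver's $t$ reduced outputs in that thread.

The transmitter then announces $\mathcal I_t$, using $\lceil LH_b(2\rho)\rceil$ bits. Each Receiver $i\in\mathcal A$ answers with a *report* of its first $t$ outputs in each thread of $\mathcal I_t$, padded to $n\lfloor2\rho L\rfloor$ letters. If $|\mathcal I_t|\notin[\rho L/2,2\rho L]$, the transmitter instead announces the empty set and skips the audit.

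*4) Audit:* The transmitter first checks consistency. It accuses Receiver $i$ if, on some thread of $\mathcal I_t$, the symbol that this receiver sent in round $t$ is not the one prescribed for the outputs it reported.

If all reports are consistent, the transmitter scores them with the quadratic loss [13]. For a pmf $s$ and a letter $z$, let
$$\lambda(s,z):=\tfrac12\|s-e_z\|_2^2\in[0,1],$$
where $e_z$ is the point mass at $z$. Let $\mu_i^{(k)}:=\mathbb E\,\lambda(S_i^{(k)},T_i^{(k)})$ under the uniform input. Choose $\gamma\in(0,1]$ such that $\frac12\|s-s'\|_2^2\ge\gamma$ whenever $s\ne s'$ are two values of the same $S_i^{(k)}$, for all $\mathcal A$, $i$, and $1\le k\le d$.

Index the $v=t|\mathcal I_t|$ reported positions by $u$. Let $s_{i,u}^{(k)}$ and $z_{i,u}^{(k)}$ be the true values of $S_i^{(k)}$ and $T_i^{(k)}$ at position $u$. Let $\hat s_{i,u}^{(k)}$ and $\hat z_{i,u}^{(k)}$ be the values computed from the input and the reports. The scores are
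$$\hat\Delta_i^{(k)}:=\frac1v\sum_u\lambda\big(\hat s_{i,u}^{(k)},\hat z_{i,u}^{(k)}\big)-\mu_i^{(k)},\qquad i\in\mathcal A,\quad 1\le k\le d.$$
For a tolerance $\eta=\eta_t>0$, which is chosen in Appendix C, define
$$a_0:=0,\qquad \tau_k:=\eta+Ka_{k-1},\qquad a_k:=2\tau_k/\gamma.\tag{9}$$
The transmitter finds the smallest $k$ at which some $\hat\Delta_i^{(k)}$ exceeds $\tau_k$, and accuses one such $i$. If there is no such $k$, it accuses nobody.

All $n$ rounds are completed, and the audits have no effect on their inputs. Then one more announcement of the same length gives the verdict. If there was an accusation, the first accused receiver is removed from $\mathcal A$ and $b$ stays the same. Otherwise $b$ increases by one. Once $b>B$, the transmitter is idle.

*5) Decoding at receivers:* After a block without accusation, each Receiver $i\in\mathcal A^+$ applies the inner decoder to its reduced outputs in every thread. It outputs the submessage whose outer codeword is closest in Hamming distance to the $L$ results.

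*6) Analysis:* See Appendix C.

## X. Related Setups and Previous Works

### A. Liars with more information

The restriction that a liar sees only its own outputs cannot be dropped. Let $K=2$, and suppose that a liar $j$ could see the inputs. It could then discard its outputs and draw new ones from $W_j(\cdot|X_t)$. Whichever receiver does so, the honest one is in the same position as on the product channel $W_1W_2$. A robust code would therefore work on that channel. For (4), this gives $R_1+R_2\le3-2H_b(p)$, which is achievable without feedback.

Similarly, Theorem 1 fails for $K\ge3$ if liars can pool their observations over a side channel. To see this, add a receiver with $Y_3=X$ to (4), with $0<p<1/2$ and perfect feedback. This channel is separating, but Receiver 3 can give the inputs to either of the other two.

### B. Byzantine function computation

The resampling attack in our converse is the channel analogue of the attacks in [9]. Testing one level of (2) at a time follows [8] and [12]. Hidden test instances are the cut-and-choose idea from cryptography, and expelling a party before repeating a block is the player elimination method of [14].

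In [7]–[9], the observations are i.i.d., they are reported in full, and no report affects a later observation. None of these properties holds for a general rate-limited feedback code. Lemma 3 below shows that such a code can still be enforced on the reduced channel, at an arbitrarily small cost in forward and feedback rate.

## Appendix A: Converse for Theorem 1

Fix $\mathcal A\subseteq\mathcal P$ and a code for $W$ with robust error probability at most $\xi$. Let $E_j:=P_{Y_j|S_j}$, computed under the uniform input. We build a randomized code for $W^{\mathcal A}$ as follows.

- Each Receiver $j\in\mathcal A$ passes every output $S_{j,t}$ independently through $E_j$ to obtain $Y'_{j,t}$. It applies its original feedback and decoding functions to these letters.
- Each receiver outside $\mathcal P$ uses its original decoder.
- The transmitter uses the original encoder. For the receivers in $\mathcal P\setminus\mathcal A$, it draws uniform messages itself and substitutes fixed feedback symbols.

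Fix $i\in\mathcal A^+$, and consider the following attack on the original code, with $\mathcal L=\mathcal P\setminus\{i\}$. The receivers in $\mathcal P\setminus\mathcal A$ send the fixed symbols. Each $j\in\mathcal A\setminus\{i\}$ computes $S_{j,t}$, draws $Y'_{j,t}$ as above, and applies its original feedback functions to $Y'_j$. Under this attack, Receiver $i$ errs with probability at most $\xi$.

If $i\notin\mathcal P$, the attacked system is the same as the new code. If $i\in\mathcal A$, the only difference is that Receiver $i$ uses $Y_i$ in place of $Y'_i$. By (3), and because the uniform input has full support, the tuples
$$(Y_i,S_{\mathcal A\setminus\{i\}})\qquad\text{and}\qquad(Y'_i,S_{\mathcal A\setminus\{i\}})$$
have the same conditional law given $X=x$, for every $x$. Outputs of receivers outside $\mathcal A$ do not affect the inputs. By induction on time, the messages, inputs, feedback symbols, and letters used by Receiver $i$ have the same joint law in both systems.

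Thus every $i\in\mathcal A^+$ errs with probability at most $\xi$ in the new code. Fixing the local randomness gives a deterministic code for $W^{\mathcal A}$ with error probability at most $K\xi$. Its rates and feedback alphabets are those of the original code. Hence $R_{\mathcal A^+}\in\mathcal C_{\mathrm{Fb}}(W^{\mathcal A})$ for every robustly achievable tuple. ∎

## Appendix B: Proof of Lemma 1

Let $\varepsilon_0>0$. There are finitely many sets $\mathcal A$. So for every large $n_0$, each $W^{\mathcal A}$ has a deterministic length-$n_0$ code with rates at least $R_i-\varepsilon_0$ and error probability at most $\varepsilon_0$.

Run $G$ copies of this code in $G+n_0-1$ frames of $n_0$ channel uses. Position $t$ of frame $g$ carries the $t$-th input of copy $g-t+1$, if that copy exists. All feedback of a frame is sent at its end. This is early enough, because each copy advances by only one symbol per frame.

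A frame contains each time index $t$ at most once. By (1), Receiver $i$'s feedback for the frame fits into an alphabet of size $\lfloor2^{n_0R_{\mathrm{Fb},i}}\rfloor$. These alphabets do not depend on $\mathcal A$, and they satisfy (1) for $n=n_0(G+n_0-1)$.

For each receiver, choose the $G$ messages of the copies through an independent random codebook with i.i.d. uniform entries. The pairs (message, estimate) are then i.i.d. across copies. By Fano's inequality, their mutual information is at least
$$(1-\varepsilon_0)n_0(R_i-\varepsilon_0)-1.$$
By the usual random coding argument, any smaller number of bits per copy can be decoded with error probability vanishing as $G\to\infty$. A receiver with $R_i=0$ needs only one message. Take $\varepsilon_0$ small, then $n_0$ large, then $G$ large, and fix good codebooks. ∎

## Appendix C: Analysis of the Scheme (Theorem 1)

### A. Rates

Let $L$ be large. By (8), the $n+1$ announcements of a block fit into its $\lfloor\varepsilon nL\rfloor$ additional channel uses.

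In each block, Receiver $i\in\mathcal P$ uses at most $nLR_{\mathrm{Fb},i}$ bits for the inner codes. Its reports use at most $2\rho n^2L\log|\mathcal Y_i|$ bits, which by (8) is at most $\lfloor\varepsilon nL\rfloor R_{\mathrm{Fb},i}$. All alphabets are fixed in advance, so (1) holds.

Intermediate blocklengths are covered by padding. The limiting rates are at least
$$\frac{B}{B+K}\cdot\frac{\bar R_i}{1+\varepsilon},$$
which tends to $R_i$ as $B\to\infty$ and $\varepsilon\to0$. It remains to show that the robust error probability vanishes as $L\to\infty$ with the other parameters fixed.

### B. The scores

Consider one audit. Let $\Delta_i^{(k)}$ be defined like $\hat\Delta_i^{(k)}$, but with the true $z_{i,u}^{(k)}$ in place of $\hat z_{i,u}^{(k)}$. Let $\phi_i^{(k)}$ be the fraction of positions at which $\hat s_{i,u}^{(k)}\ne s_{i,u}^{(k)}$. By (9), $a_d=c\eta$ for a constant $c$ that depends only on $K$, $d$, and $\gamma$.

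**Lemma 2.** Suppose that for all $i\in\mathcal A$ and $1\le k\le d$,
$$\Delta_i^{(k)}\ge\gamma\phi_i^{(k)}-\eta,\tag{10}$$
and that $\Delta_i^{(k)}\le\eta$ whenever Receiver $i$'s report is true. Then the scores accuse no receiver whose report is true. If they accuse nobody, then $\phi_i^{(d)}\le c\eta$ for all $i\in\mathcal A$.

*Proof:* Assume that $\phi_j^{(k-1)}\le a_{k-1}$ for all $j\in\mathcal A$, which holds for $k=1$. The values $\hat z_{i,u}^{(k)}$ and $z_{i,u}^{(k)}$ differ only if some other receiver's level-$(k-1)$ value is false at position $u$. Since $\lambda\in[0,1]$,
$$\big|\hat\Delta_i^{(k)}-\Delta_i^{(k)}\big|\le Ka_{k-1}.$$

A true report therefore has $\hat\Delta_i^{(k)}\le\eta+Ka_{k-1}=\tau_k$, and is not accused at level $k$. If nobody is accused at level $k$, then (10) gives, for every $i\in\mathcal A$,
$$\gamma\phi_i^{(k)}\le\tau_k+Ka_{k-1}+\eta=2\tau_k.$$
Thus $\phi_i^{(k)}\le a_k$, and the lemma follows by induction. ∎

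### C. One round

Fix a block and an attack. Let $\mathcal D_t$ be the set of data threads on which some receiver in $\mathcal A$ sends a symbol other than the prescribed one in one of the rounds $1,\dots,t$. Set $\mathcal D_0=\emptyset$. All $o(1)$ terms below are uniform over attacks.

**Lemma 3.** For every $\delta\in(0,1)$ there are $\eta>0$ and $\delta'\in(0,\delta/2]$, independent of $L$, $t$, $\mathcal A$, and the attack, with the following property. Let round $t$ use tolerance $\eta$. Outside an event of probability $o(1)$, the inequality $|\mathcal D_{t-1}|\le\delta'L$ implies both of these statements:

1. The audit of round $t$ accuses no receiver that sent the prescribed symbols and a true report in this round.
2. If this audit accuses nobody, then $|\mathcal D_t|\le\delta L$.

*Proof:* Let $w>0$ be the smallest probability of any output letter of any receiver under the uniform input. Define
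$$\pi:=\rho w^n,\qquad\theta:=\frac{\delta}{2K},\qquad\eta:=\frac{\pi\theta}{4c}.$$
Choose $\delta'\in(0,\delta/2]$ so small that
$$\beta:=H_b(\delta')+\delta'n\max_i\log|\mathcal Y_i|<\min\Big\{\frac{\pi^2\theta}{2},\frac{\rho\eta^2}{16}\Big\}.\tag{11}$$

*The ideal run.* Write the outputs of each channel use as a function of the input and an independent noise variable. Condition on the messages, on $\Omega$, on all earlier blocks, and on the noise in those channel uses of this block that do not belong to threads. This fixes $\mathcal A$ and $b$.

The *ideal run* of the block uses the same labels, probe inputs, and noise as the actual run, but all receivers in $\mathcal A$ send the prescribed symbols. In the ideal run, the threads together with their labels are mutually independent. By induction on the rounds, every thread outside $\mathcal D_{t-1}$ has the same first $t$ inputs and outputs in both runs. This includes all probes.

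*Patches.* Fix $i\in\mathcal A$. Let $\mathbf Y_i$ and $\bar{\mathbf Y}_i$ be the $L\times t$ arrays of its thread outputs in the actual and the ideal run. Let $\mathcal J_i$ be the set of threads outside $\mathcal I_1\cup\dots\cup\mathcal I_{t-1}$ on which it does not send the prescribed symbol in round $t$. Under our conditioning, its outputs during an announcement are determined by the announced set. Hence:

- $\mathcal J_i$ is a function of $(\mathbf Y_i,\mathcal I_1,\dots,\mathcal I_{t-1})$;
- its report in round $t$ is a function of $(\mathbf Y_i,\mathcal I_1,\dots,\mathcal I_t)$.

A *patch* is a map that overwrites a specified set of at most $\delta'L$ rows of an array with specified values. There are at most $2^{\beta L}\le e^{\beta L}$ patches. If $|\mathcal D_{t-1}|\le\delta'L$, then some patch turns $\bar{\mathbf Y}_i$ into $\mathbf Y_i$.

For each fixed patch, we evaluate the two functions above at the patched version of $\bar{\mathbf Y}_i$. We call the results the set $\mathcal J_i$ and the report *of that patch*.

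*Error events.* Define the following events.

- Let $\mathcal E_0$ be the event that $|\mathcal I_{t'}|\notin[\rho L/2,2\rho L]$ for some $t'\in\{1,\dots,n\}$. By the law of large numbers, $\Pr[\mathcal E_0]=o(1)$.

- Let $\mathcal E_1$ be the event that, for some $i\in\mathcal A$ and some patch,
$$|\mathcal J_i|\ge\theta L\qquad\text{and}\qquad|\mathcal J_i\cap\mathcal I_t|<\pi\theta L/2.$$
Fix $i$ and the patch, and condition on $(\bar{\mathbf Y}_i,\mathcal I_1,\dots,\mathcal I_{t-1})$. This fixes $\mathcal J_i$. The conditioning concerns each thread separately, so the labels remain independent. An undisclosed thread with ideal outputs $y^t$ has label $t$ with conditional probability at least
$$\Pr[\Lambda_\ell=t\text{ and its ideal outputs are }y^t]\ge\rho w^t\ge\pi.$$
Hoeffding's inequality and the union bound give $\Pr[\mathcal E_1]\le Ke^{\beta L}e^{-\pi^2\theta L/2}$. By (11), this is $o(1)$.

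- Let $\mathcal E_2$ be the event that $\mathcal E_0$ does not occur and, for some $i\in\mathcal A$, some $k$, and the report of some patch,
$$\frac1v\sum_u\Big[\lambda\big(\hat s_{i,u}^{(k)},z_{i,u}^{(k)}\big)-\lambda\big(s_{i,u}^{(k)},z_{i,u}^{(k)}\big)\Big]<\gamma\phi_i^{(k)}-\frac\eta2.\tag{12}$$
Fix $i$, $k$, and the patch, and condition on all labels and on $\bar{\mathbf Y}_i$. This fixes the report and $\phi_i^{(k)}$. The reported positions belong to probes, so by (2) the $z_{i,u}^{(k)}$ are conditionally independent with laws $s_{i,u}^{(k)}$. For $Z\sim s$ and any pmf $\hat s$,
$$\mathbb E[\lambda(\hat s,Z)-\lambda(s,Z)]=\tfrac12\|\hat s-s\|_2^2.$$
The left side of (12) therefore has conditional mean at least $\gamma\phi_i^{(k)}$. Its terms lie in $[-1,1]$, and $v\ge\rho L/2$. Hoeffding's inequality gives $\Pr[\mathcal E_2]\le Kd\,e^{\beta L}e^{-\rho\eta^2L/16}$. By (11), this is $o(1)$.

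- Let $\mathcal E_3$ be the event that $\mathcal E_0$ does not occur and, for some $i\in\mathcal A$ and some $k$,
$$\Big|\frac1v\sum_u\lambda\big(s_{i,u}^{(k)},z_{i,u}^{(k)}\big)-\mu_i^{(k)}\Big|>\frac\eta2.$$
Given the labels, the terms are i.i.d. with mean $\mu_i^{(k)}$. Hence $\Pr[\mathcal E_3]=o(1)$.

*Conclusion.* Suppose that none of these events occurs and that $|\mathcal D_{t-1}|\le\delta'L$. For each receiver in $\mathcal A$, the actual set $\mathcal J_i$ and the actual report are those of some patch. Since neither $\mathcal E_2$ nor $\mathcal E_3$ occurs, the hypotheses of Lemma 2 hold. A receiver that sent the prescribed symbols and a true report also passes the consistency check. This proves statement 1.

Now suppose that nobody is accused. On each thread of $\mathcal J_i\cap\mathcal I_t$, the symbol sent is prescribed for the reported outputs but not for the true ones. Prescribed symbols depend only on reduced outputs, so the report has a false reduced output somewhere in that thread. By Lemma 2 and $v\le2n\rho L\le L$,
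$$|\mathcal J_i\cap\mathcal I_t|\le v\,\phi_i^{(d)}\le c\eta L=\pi\theta L/4.$$
Since $\mathcal E_1$ does not occur, $|\mathcal J_i|<\theta L$ for every $i\in\mathcal A$. Finally, $\mathcal D_t\subseteq\mathcal D_{t-1}\cup\bigcup_i\mathcal J_i$, so
$$|\mathcal D_t|\le\delta'L+K\theta L\le\delta L.$$
This proves statement 2. ∎

### D. Error probability

We choose the tolerances backward. Set $\delta_n:=\varepsilon$. For $t=n,\dots,1$, let $(\eta_t,\delta_{t-1})$ be the pair $(\eta,\delta')$ that Lemma 3 gives for $\delta=\delta_t$.

The number of announcements does not depend on $L$. So, with probability $1-o(1)$, every honest receiver decodes all of them. Apply Lemma 3 round by round, starting from $\mathcal D_0=\emptyset$ and stopping at the first accusation. With probability $1-o(1)$, every block then satisfies one of two alternatives:

- the first accused receiver is a liar; or
- nobody is accused, and $|\mathcal D_n|\le\varepsilon L$.

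We next fix the outer codebooks. For a set $\mathcal A$ and a tuple $\mathbf m$ of submessages, let $e_{\mathcal A}(\mathbf m)$ be the probability that at least one of the following happens:

- (a) for some $i\in\mathcal A^+$, another outer codeword lies within distance $6\varepsilon L$ of the codeword of $m_i$;
- (b) in the ideal run, more than $\varepsilon L$ data threads contain an inner decoding error.

This quantity does not depend on the attack. Averaged over the random codebooks, (a) has probability at most
$$\sum_{i\in\mathcal A^+}2^{nL\bar R_i}\cdot2^L\big(q_i^{\mathcal A}\big)^{-(1-6\varepsilon)L}\le K\,2^{L-2n\varepsilon L}\le K\,2^{-L}.$$
Under the same average, the inner messages are independent and uniform across threads and receivers. By Lemma 1 and the law of large numbers, (b) has probability $o(1)$.

We can therefore fix codebooks such that
$$\sum_{\mathcal A\subseteq\mathcal P}\ \sum_{b=1}^B\mathbb E\,e_{\mathcal A}(\mathbf M_b)=o(1),\tag{13}$$
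where $\mathbf M_b$ is the tuple of $b$-th submessages. An attack can make the pair $(\mathcal A,b)$ used in a block depend on the messages. But (13) sums over all such pairs, so it bounds the probability of (a) or (b) in each block under every attack.

Now assume that none of the exceptional events above occurs. No honest receiver is expelled, so all honest receivers remain in $\mathcal A^+$. At most $K$ blocks end with an accusation, so each of the $B$ submessages is sent in a block without one.

In such a block, an honest receiver's inner estimate can be wrong only on a probe, on a thread of $\mathcal D_n$, or on a data thread that is in error in the ideal run. Each of these three sets has at most $\varepsilon L$ elements. The estimated word is thus within distance $3\varepsilon L$ of the correct outer codeword. Every other codeword is more than $6\varepsilon L$ away from the correct one, so the receiver decodes correctly.

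The robust error probability is therefore $o(1)$, which completes the proof of Theorem 1. ∎
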